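# Harmonic Hints: Generative Adversarial Imputation for Data Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Generative Adversarial Imputation Nets (GAIN) recover the distribution of data that are missing at random (MAR). In GAIN a generator completes a record, and a discriminator, helped by a hint about the mask, tries to locate the imputed entries. Yoon, Jordon and van der Schaar characterized the optimal generators for data missing completely at random, and later work covered restricted forms of MAR. We extend the characterization to general MAR mechanisms and find exactly the hints for which the extension holds. The original hint is not among them: its optimum can be at total variation distance arbitrarily close to one from the truth. The *harmonic hint*, which hides $k$ entries of the mask with probability proportional to $1/k$, recovers the truth under every MAR mechanism that gives complete records positive probability. Among all possible hints it is essentially the only one that does so. For this hint we also prove a stability bound with the optimal constant and a finite-sample guarantee.

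## 1. Introduction

Whether a value is recorded often depends on other values in the same record. A patient may leave a study after a poor test result, or a second test may be ordered because the first was abnormal. An imputation method that ignores this dependence can distort the distribution of the completed data.

Missingness mechanisms fall into three classes (Rubin, 1976). The data are (1) missing completely at random (MCAR) if the mask is independent of the data, (2) missing at random (MAR) if the probability of each mask depends only on the entries it leaves visible, and (3) missing not at random (MNAR) otherwise. We work with MAR, allowing non-monotone masks and not requiring any variable to be always observed.

Existing guarantees for generative imputation concern either adversarial or likelihood-type criteria. On the adversarial side, Yoon et al. (2018, Theorem 1) describe the global minimizers of the GAIN criterion under MCAR. They deduce that the true distribution is learned when the hint hides a single entry of the mask. MisGAN (Li et al., 2019) is also analyzed under MCAR. Deng et al. (2022) and Fang and Bao (2022) go further, but their assumptions let the probability of a complete record depend only on always-observed variables. Näf et al. (2024) show that these assumptions are strictly stronger than MAR. They exclude, for instance, dropout driven by the latest measurement.

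On the likelihood side, general MAR is better understood (Gill et al., 1997; Zou et al., 2026). Yu et al. (2025) minimize the mutual information between the completed data and the mask, treat MAR as well as MCAR, and view GAIN as a pseudo-likelihood approximation of their criterion. The discriminator of Fang and Bao targets the same quantity, using one output for every possible mask. The principle that this quantity suits MAR is not ours. It is a form of likelihood ignorability, and a related log-loss game is analyzed by van Ommen et al. (2016).

In this paper we settle the question for GAIN itself, with its $d$-output discriminator and an arbitrary hint. Theorem 1 extends the main theorem of Yoon et al. to MAR under a condition on the hint that is necessary and sufficient, for any family of masks containing the complete one. Proposition 1 shows that the usual hints can fail almost completely. Theorem 2 solves the condition and finds the harmonic hint. Propositions 2–4 bound the errors caused by imperfect optimization, departures from MAR, and sampling.

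## 2. Problem Formulation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_i$ is a standard Borel space containing two points labelled $0$ and $1$. The data vector $X\in\mathcal X$ has law $P$. The mask $M$ takes values in a family $\mathcal M\subseteq\{0,1\}^d$ with $\mathbf 1\in\mathcal M$. We observe $\tilde X$, where $\tilde X_i=X_i$ if $M_i=1$ and $\tilde X_i=*$ otherwise. Masks are ordered coordinatewise, and $x_m=(x_i)_{i:m_i=1}$.

A *mechanism* is a measurable map $x\mapsto p(\cdot|x)$ from $\mathcal X$ to the simplex $\Delta$ of probability vectors on $\mathcal M$. A *model* is a pair $(P,p)$, with $\Pr(M=m|X=x)=p(m|x)$. It is

- *MAR* if, for each $m$, the function $p(m|x)$ on $\mathcal X$ depends only on $x_m$;
- *positive* if $p(\mathbf 1|X)>0$ almost surely;
- *$\varepsilon$-positive*, for $\varepsilon\in(0,1)$, if $p(\mathbf 1|x)\ge\varepsilon$ for all $x\in\mathcal X$.

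The vertices of $\Delta$ are denoted $e_m$ and its barycenter $\bar w$. For $v\ge0$, $|v|$ is the sum of the entries of $v$. We write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli laws, and $\mathrm{He}^2(Q,Q')=\int(\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ'})^2$ for finite measures $Q,Q'$.

### 2.1 Imputation

An imputation is a random vector $\hat X$, generated from $\tilde X$, that agrees with $X$ on the observed entries. We call it *exact* if it is drawn from the conditional law of $X$ given $\tilde X$. Equivalently, $(\hat X,M)$ has the same law as $(X,M)$.

## 3. Generative Adversarial Imputation Nets

This section recalls the game of Yoon et al. (2018) and introduces a description of hints suited to our analysis.

### 3.1 Generator

A generator $G$ is a measurable rule that produces $\hat X$ from $\tilde X$ and independent uniform noise. We write $\hat P$ for the law of $\hat X$ and $q(m|x)=\Pr(M=m|\hat X=x)$. Every conditional law of the missing entries can be generated in this way. In particular an exact generator exists, and $G^*$ denotes one.

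### 3.2 Discriminator

A discriminator is a measurable map $D:\mathcal X\times\mathcal H\to[0,1]^d$. Its $i$-th output estimates the probability that $M_i=1$ from the completed vector and a hint.

### 3.3 Hint

A hint is a random element $H$ of any measurable space $\mathcal H$, drawn from a kernel $K(\cdot|M)$ independently of everything else given $M$. An *erasure hint* draws a set $A\subseteq[d]$ independently of $M$, and sets $H_i=0.5$ for $i\in A$ and $H_i=M_i$ otherwise. In the original hint, $A$ is a uniformly random singleton.

Put
$$\Lambda=\sum_{m\in\mathcal M}K(\cdot|m),\qquad w_m(h)=\frac{\mathrm dK(\cdot|m)}{\mathrm d\Lambda}(h),$$
and let $\lambda$ be the image of $\Lambda$ under $h\mapsto w(h)\in\Delta$. This is the *standard measure* of Blackwell (1951). It satisfies $\int w_m\,\mathrm d\lambda=1$ for every $m$. Two hints are *equivalent* if they have the same standard measure.

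### 3.4 Objective

Let $\mathcal L(m,y)=\sum_i[m_i\log y_i+(1-m_i)\log(1-y_i)]$, and set
$$V(D,G)=\mathbb E\,\mathcal L\big(M,D(\hat X,H)\big),\qquad C(G)=\sup_D V(D,G).$$
GAIN minimizes $C(G)$, which lies in $[-d\log2,0]$. A *minimizer* always means a global minimizer of $C$ over all generators.

## 4. Theoretical Analysis

The discriminator is scored on one entry of the mask at a time, so we examine how a hint changes when one more entry is disclosed. For $w\in\Delta$, let $w^{i,t}$ be the vector with entries $w_m1\{m_i=t\}$. Let $T$ be the Markov kernel on $\Delta$ that picks $i\in[d]$ uniformly, picks $t\in\{0,1\}$ with probability $|w^{i,t}|$, and moves to $w^{i,t}/|w^{i,t}|$. Define the finite signed measure
$$\sigma=d\cdot(\lambda T-\lambda).$$

For a mechanism $r$, define the discriminator
$$D_r(x,h)_i=\frac{\langle w(h)^{i,1},r(\cdot|x)\rangle}{\langle w(h),r(\cdot|x)\rangle},$$
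with the convention $0/0=1/2$. For $\mu\in[0,\infty)^{\mathcal M}$ with $\mu_m>0$, define
$$s_m(\mu)=\int w_m\sum_{i=1}^d\log\frac{\langle w^{i,m_i},\mu\rangle}{\langle w,\mu\rangle}\,\lambda(\mathrm dw).\tag{1}$$
Integrands carrying a factor $w_m$ are taken to be zero where $w_m=0$.

**Lemma 1.** *For every generator, $C(G)=V(D_q,G)$, and for every discriminator $D$,*
$$C(G)-V(D,G)=\sum_i\mathbb E\,\mathrm{kl}\big(D_q(\hat X,H)_i\,\big\|\,D(\hat X,H)_i\big).\tag{2}$$
*If $r(M|\hat X)>0$ almost surely, then $V(D_r,G)=\mathbb E\,s_M(r(\cdot|\hat X))$. Moreover,*
$$s_m(\mu)=\int w_m\log\frac{\langle w,\mu\rangle}{w_m}\,\sigma(\mathrm dw).\tag{3}$$

Every result is proved in the Supplementary Materials below. The optimality of $D_q$ is Lemma 1 of Yoon et al. Note that equivalent hints have the same criterion $C$.

Call a hint **balanced** on $\mathcal M$ if, for $|\sigma|$-almost every $w$,
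$$w_m\,(w_{m'}-w_{\mathbf 1})=0\qquad\text{for all }m,m'\in\mathcal M\text{ with }m'\not\le m.\tag{4}$$
When $\mathcal H$ is finite, this is a finite check.

**Theorem 1.** *For any family $\mathcal M$ and any hint, the following are equivalent.*

*(a) The hint is balanced.*

*(b) In every MAR model, the exact generators are minimizers.*

*(c) In every positive MAR model, at least one minimizer has $\hat P=P$.*

*When these hold, every generator in every MAR model satisfies*
$$C(G)-C(G^*)=\sum_i\mathbb E\,\mathrm{kl}\big(D_q(\hat X,H)_i\,\big\|\,D_p(\hat X,H)_i\big).\tag{5}$$
*Hence $G$ is a minimizer if and only if $D_q(\hat X,H)=D_p(\hat X,H)$ almost surely. In MCAR models, (5) holds for every hint.*

Under MCAR, $D_p(x,h)_i=\Pr(M_i=1|H=h)$. The optimality condition then says that each $M_i$ is independent of $\hat X$ given $H$, which is Theorem 1 of Yoon et al. Under MAR that independence is generally unattainable, because the observed values already carry information about the mask.

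We next show how much an unbalanced hint can cost. Take $d\ge3$, $\mathcal X=\mathcal M=\{0,1\}^d$ and $\varepsilon,\alpha\in(0,1/2)$. Let $X_2\sim\mathrm{Bernoulli}(\alpha)$ and let all other coordinates be $0$. With $a=(1,0,\dots,0)$ and $b=(1,1,0,\dots,0)$, set
$$p(a|x)=1-2\varepsilon,\qquad p(b|x)=\varepsilon x_2,\qquad p(\mathbf 1|x)=2\varepsilon-\varepsilon x_2.\tag{6}$$
This is an $\varepsilon$-positive MAR model of monotone dropout.

**Proposition 1.** *Consider an erasure hint with $\Pr(2\in A)>0$, and put*
$$\rho=(d-1)\frac{\Pr(\{2,\dots,d\}\subseteq A)}{\Pr(2\in A)}.$$
*In model (6) minimizers exist, and each of them satisfies*
$$\mathrm{TV}(\hat P,P)\ge1-2\varepsilon-\alpha-3\rho/\alpha.$$
*For any $\eta>0$, this bound reduced by $\eta$ holds in all sufficiently nearby models. These include MAR models in which every pair $(x,m)$ has positive probability.*

The original hint has $\rho=0$, so its error can be arbitrarily close to $1$. Hiding entries independently with probability $t$ gives $\rho=(d-1)t^{d-2}$. For $t=0.1$, $d=10$ and $\varepsilon=\alpha=10^{-3}$, the error exceeds $0.99$.

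Let $L_d=\sum_{k=1}^d1/k$. The **harmonic hint** is the erasure hint in which
$$\Pr(|A|=k)=\frac1{kL_d},\qquad k=1,\dots,d,\tag{7}$$
and $A$ is uniform given its size. These weights come from averaging a chain rule over all orderings. They are familiar from the Shapley value (Shapley, 1953) and from order-agnostic density estimation (Uria et al., 2014). Here they are applied to the mask.

**Lemma 2.** *The harmonic hint is balanced on every $\mathcal M$, and $L_d\,s_m(\mu)=\log\mu_m$ for $\mu\in\Delta$ with $\mu_m>0$. Consequently $L_d\,C(G)=\mathbb E\log q(M|\hat X)$, and in every MAR model*
$$L_d\big(C(G)-C(G^*)\big)=\mathbb E\,\mathrm{KL}\big(q(\cdot|\hat X)\,\big\|\,p(\cdot|\hat X)\big).\tag{8}$$

With this hint, GAIN therefore minimizes the mutual information between $\hat X$ and $M$ exactly, using only $d$ discriminator outputs.

Call a hint *consistent* on $\mathcal M$ if, in every positive MAR model, minimizers exist and all of them have $\hat P=P$.

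**Theorem 2.**

*(i) Use the harmonic hint, with any $\mathcal M$ and any MAR model. The laws $\hat P$ of the minimizers are precisely the laws $P'$ for which $(P',p)$ and $(P,p)$ give the same distribution of $\tilde X$. If the model is positive, the minimizers are precisely the exact generators.*

*(ii) Let $d\ge2$ and $\mathcal M=\{0,1\}^d\setminus\{\mathbf 0\}$. A hint, on any space $\mathcal H$, is consistent if and only if, for some $\theta\in(0,1]$, it is equivalent to the erasure hint that is harmonic with probability $\theta$ and hides nothing otherwise.*

Part (i) applies even when there are no complete records: the only remaining ambiguity is one that no method could resolve, even with $p$ known. In part (ii), $\theta$ merely rescales $C$. A hint that is consistent on all of $\{0,1\}^d$ is consistent on the nonzero masks, so it must have the stated form on every record with an observed entry.

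Training does not reach an exact minimizer, so we also need a quantitative statement.

**Proposition 2.** *With the harmonic hint, every generator in an $\varepsilon$-positive MAR model satisfies*
$$\mathrm{KL}(P\,\|\,\hat P)\le\frac{L_d}{\log\frac1{1-\varepsilon}}\,\big(C(G)-\min C\big).$$
*The constant is optimal for every $d$, every $\varepsilon$ and every $\mathcal M\ne\{\mathbf 1\}$.*

The guarantee also degrades continuously under MNAR.

**Proposition 3.** *Let $(P,p)$ be any model. Let $p_0$ be an $\varepsilon$-positive MAR mechanism with $\gamma=\mathbb E\,\mathrm{KL}(p(\cdot|X)\|p_0(\cdot|X))<\infty$. With the harmonic hint, every generator with $C(G)\le C(G^*)$ satisfies $\mathrm{He}^2(\hat P,P)\le4\gamma/\varepsilon$.*

## 5. Harmonic GAIN Algorithm

The networks of GAIN can be used unchanged.

**Algorithm 1.** Repeat the following steps.

1. Draw a mini-batch of records and complete each one with $G$.
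2. For each record, draw $A$ from (7) and form the hint $h$.
3. Take an ascent step in $D$ on the mini-batch average of $\mathcal L(m,D(\hat x,h))$.
4. Take a descent step in $G$ on the same quantity.

Step 4 uses the minimax loss. Yoon et al. analyze this loss but train $G$ on a non-saturating surrogate, to which our results do not apply. We make no claim about the convergence of gradient steps. We analyze instead the empirical game that they target,
$$V_n(D,G)=\frac1n\sum_{j=1}^n\mathbb E\big[\mathcal L(M,D(\hat X,H))\,\big|\,\tilde X=\tilde x^j\big],$$
where $\tilde x^1,\dots,\tilde x^n$ are i.i.d. records and the expectation is over the noise and the hint.

**Proposition 4.** *Use the harmonic hint in an $\varepsilon$-positive MAR model. Let $\mathcal G$ be a finite class containing an exact generator, and let $\mathcal D$ be a finite class containing $D_q$ for each $G\in\mathcal G$. Let $\hat G$ minimize $\max_{D\in\mathcal D}V_n(D,G)$ over $\mathcal G$. With probability at least $1-\beta$, the imputation of a fresh record by $\hat G$ satisfies*
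$$\mathrm{He}^2\big(\mathrm{Law}(\hat X,M),\mathrm{Law}(X,M)\big)\le\frac4{n\varepsilon}\Big(\log\frac{2|\mathcal D|}\beta+2\log\frac{2|\mathcal G|}\beta\Big).$$

No bound on the loss is needed, and the number of masks does not appear explicitly.

## 6. Example

Take model (6) with $d=3$, $\varepsilon=1/4$ and $\alpha=1/10$. Half of the subjects leave after the first measurement. Of the remainder, only those with $X_2=1$ may leave after the second. The following population values follow from (6), the proof of Proposition 1, and Theorem 2.

| Distribution | Probability that the second entry is $1$ |
|---|---|
| Truth | $1/10$ |
| Complete records only | $1/19$ |
| GAIN optimum, original hint | $11/20$ |
| GAIN optimum, harmonic hint | $1/10$ |

The original hint compares a mask only with masks that differ from it in one entry. The early leavers are therefore made to resemble those who leave one step later, all of whom have $X_2=1$.

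## 7. Conclusion

We have extended the optimality theorem for GAIN from MCAR to general MAR and identified every hint for which the extension is valid. When all nonzero masks may occur, consistency forces the harmonic hint, up to equivalence and a rescaling of the criterion. Our results concern the minimax objective. The behavior of gradient-based training with this hint, and its performance on real data, remain to be studied.

## Supplementary Materials

### A. Proof of Lemma 1

By Bayes' rule, $D_q(\hat X,H)_i=\Pr(M_i=1|\hat X,H)$. Conditioning on $(\hat X,H)$ shows that $V(D_q,G)-V(D,G)$ equals the right side of (2), which is nonnegative. This proves the first two claims.

Given $\hat X=x$ and $M=m$, the hint has law $w_m(h)\Lambda(\mathrm dh)$. If $r(m|x)>0$, the conditional expectation of $\mathcal L(m,D_r(x,H))$ is therefore $s_m(r(\cdot|x))$. This proves the third claim.

Let $f$ be bounded on $\Delta$ and homogeneous of degree one, with $f(0)=0$. By the definition of $T$,
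$$\int f\,\mathrm d\sigma=\int\sum_i\big[f(w^{i,0})+f(w^{i,1})-f(w)\big]\lambda(\mathrm dw).$$
Take $f(w)=w_m\log(\langle w,\mu\rangle/w_m)$, which is bounded on $\Delta$ because $w_m\mu_m\le\langle w,\mu\rangle\le|\mu|$. Then $f(w^{i,1-m_i})=0$, and $f(w^{i,m_i})-f(w)$ is the $i$-th term of the integrand in (1). This proves (3). ∎

We record a consequence for later use. With $\phi(t)=t\log t$, define on $[0,\infty)^{\mathcal M}$
$$\Phi(\mu)=\int\sum_i\big[\phi(\langle w^{i,0},\mu\rangle)+\phi(\langle w^{i,1},\mu\rangle)-\phi(\langle w,\mu\rangle)\big]\lambda(\mathrm dw)=\sum_{m:\mu_m>0}\mu_ms_m(\mu).$$
This function is continuous and homogeneous of degree one. By the log-sum inequality it is subadditive.

Each ratio in (1) lies in $[w_m\mu_m/|\mu|,1]$. The integrand of (1) is thus bounded in $w$, locally uniformly on $\{\mu_m>0\}$, and differentiation under the integral gives
$$\partial\Phi/\partial\mu_m=s_m(\mu)\qquad\text{when }\mu_m>0.\tag{9}$$
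If $\hat X$ takes finitely many values, then Lemma 1 gives
$$C(G)=\sum_x\Phi\big(\Pr(\hat X=x,M=\cdot\,)\big).\tag{10}$$

### B. Proof of Theorem 1

**(a) implies (b) and (5).** Let $\mu\in\Delta$ with $\mu_m>0$. By (4), for $|\sigma|$-almost every $w$ with $w_m>0$,
$$\langle w,\mu\rangle=w_{\mathbf 1}+\sum_{m'\le m}(w_{m'}-w_{\mathbf 1})\mu_{m'}.$$
By (3), $s_m(\mu)$ therefore depends only on $(\mu_{m'})_{m'\le m}$.

Under MAR, $p(m'|x)$ is a function of $x_m$ whenever $m'\le m$. Since $\hat X$ and $X$ agree on the observed entries, almost surely $p(M|\hat X)=p(M|X)>0$ and
$$s_M(p(\cdot|\hat X))=s_M(p(\cdot|X)).\tag{11}$$
By Lemma 1, $V(D_p,G)=\mathbb E\,s_M(p(\cdot|X))=C(G^*)$ for every $G$. Now (2) with $D=D_p$ gives (5), and hence (b). Under MCAR, $p(\cdot|x)$ is constant, so (11) and (5) hold for any hint.

**(b) implies (c).** An exact generator has $\hat P=P$.

**(c) implies (a).** We prove (4) by induction on the number of ones in $m$. Fix $m$ and $m'\not\le m$, so that $m\neq\mathbf 1$. We may assume $m'\ne\mathbf 1$. We must show that the signed measure
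$$\tau(\mathrm dw)=w_m(w_{m'}-w_{\mathbf 1})\,\sigma(\mathrm dw)$$
vanishes. Let $\mathcal F=\mathcal M\setminus\{m'':m''<m\}$, which contains $m$, $m'$ and $\mathbf 1$.

*Step 1: the support of $\tau$.* If $m''\in\mathcal M$ and $m''<m$, then $m'\not\le m''$. By induction, $w_{m''}(w_{m'}-w_{\mathbf 1})=0$ for $|\sigma|$-almost every $w$. So $\tau$ is carried by the face $\Delta_{\mathcal F}$ of vectors supported in $\mathcal F$. If $m$ is minimal in $\mathcal M$, this face is all of $\Delta$ and no hypothesis is needed.

*Step 2: a two-point model.* Choose $j$ with $m'_j=1$ and $m_j=0$. Take any $\mu\in\Delta$ with support exactly $\mathcal F$, and put $\mu^\eta=\mu+\eta(e_{m'}-e_{\mathbf 1})$ for small $|\eta|$. Let $p(\cdot|x)=\mu^\eta$ if $x_j=1$, and $p(\cdot|x)=\mu$ otherwise. Both $m'$ and $\mathbf 1$ observe coordinate $j$, so this mechanism is MAR. It is also positive. Let $X$ be uniform on the two points $x^0=\mathbf 0$ and $x^1=\mathbf 1-m$.

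By (c), some minimizer has $\hat P=P$, so its output lies in $\{x^0,x^1\}$ almost surely. Every mask in $\mathcal F\setminus\{m\}$ observes a coordinate where these points differ. Hence $\hat X=X$ on $\{M\ne m\}$. Subtracting this part from $\hat P=P$ gives $\Pr(\hat X=x,M=m)=\Pr(X=x,M=m)$ for both points. This minimizer is therefore exact.

*Step 3: the first-order condition.* The points $x^0$ and $x^1$ agree on the entries observed by $m$, so a generator can move mass between them on $\{M=m\}$. By (10), the function
$$u\mapsto\Phi(\tfrac12\mu+ue_m)+\Phi(\tfrac12\mu^\eta-ue_m),\qquad|u|<\mu_m/2,$$
is minimized at $u=0$. Since $s_m$ is invariant under scaling, (9) gives $s_m(\mu)=s_m(\mu^\eta)$.

Differentiate this identity at $\eta=0$, using (3). The differentiated integrand is bounded by $1/\mu_m$, and we obtain
$$\int_{\Delta_{\mathcal F}}\frac{\tau(\mathrm dw)}{\langle w,\mu\rangle}=0.\tag{12}$$

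*Step 4: inversion.* By scaling, (12) holds for all $\mu\in(0,\infty)^{\mathcal F}$. Take $\mu$ with entries $1-z_{m''}$, where $z\in(-1,1)^{\mathcal F}$. On $\Delta_{\mathcal F}$ we have $\langle w,\mu\rangle=1-\langle w,z\rangle$, so
$$\sum_{k\ge0}\int\langle w,z\rangle^k\,\tau(\mathrm dw)=0.$$
The coefficients of this power series in $z$ are positive multiples of the moments of $\tau$. All the moments therefore vanish, and $\tau=0$ by the Stone–Weierstrass theorem. ∎

### C. Proof of Proposition 1

Since $\mathcal X$ is finite, generators can be identified with a compact set of stochastic matrices. By (10), $C$ is jointly continuous in the model and the generator. In particular, minimizers exist.

Given a minimizer, reset every imputed coordinate other than the second to $0$. This merges values of $\hat X$ and leaves $\hat X_2$ unchanged. By subadditivity of $\Phi$, the result is again a minimizer.

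Generators of this form are described by $u=\Pr(\hat X_2=1,M=a)\in[0,1-2\varepsilon]$. Put $v=1-2\varepsilon-u$. Their criterion is $\Phi(\mu)+\Phi(\mu')$, where the masses on $(a,b,\mathbf 1)$ are
$$\mu=(u,\varepsilon\alpha,\varepsilon\alpha),\qquad\mu'=(v,0,2\varepsilon(1-\alpha)).$$
For $u,v>0$, its derivative in $u$ is $s_a(\mu)-s_a(\mu')$.

Recall that $s_a$ is the expected sum of the log posterior probabilities of the entries of $a$, given a hint drawn from $a$. When $2\in A$, that hint is also compatible with $b$. Keeping only the term $i=2$ gives
$$s_a(\mu)\le-\Pr(2\in A)\log(1+\varepsilon\alpha/u)\le-\tfrac23\varepsilon\alpha\Pr(2\in A).$$
Under $\mu'$, the hint determines the mask unless $\{2,\dots,d\}\subseteq A$. Hence
$$-s_a(\mu')=\rho\Pr(2\in A)\log\Big(1+\frac{2\varepsilon(1-\alpha)}v\Big)\le\frac{2\varepsilon\rho}v\Pr(2\in A).$$
The derivative is thus negative whenever $v>3\rho/\alpha$, so a minimizer has $v\le3\rho/\alpha$. It follows that
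$$\mathrm{TV}(\hat P,P)\ge\Pr(\hat X_2=1)-\alpha=u+2\varepsilon\alpha-\alpha\ge1-2\varepsilon-\alpha-3\rho/\alpha.$$

If a sequence of models converges to (6), joint continuity shows that every limit point of their minimizers is a minimizer for (6). Total variation is also jointly continuous, so compactness gives the claim about nearby models. Mixing $P$ and $p$ with uniform laws gives nearby MAR models of full support. ∎

### D. Proof of Lemma 2

Let $\lambda_S$ be the standard measure of the hint that always hides the set $S$. Then
$$\lambda_S=\sum_F|F|\,\delta_{1_F/|F|},$$
where $F$ runs over the classes of masks in $\mathcal M$ that agree outside $S$. In particular, $\lambda_\emptyset=\sum_m\delta_{e_m}$ and $\lambda_{[d]}=|\mathcal M|\delta_{\bar w}$. Splitting each class by its $i$-th entry shows that $\lambda_ST=\frac1d\sum_i\lambda_{S\setminus\{i\}}$.

An erasure hint therefore has $\lambda=\mathbb E\lambda_A$ and $\lambda T=\mathbb E\lambda_{A'}$, where $A'=A\setminus\{I\}$ and $I$ is an independent uniform index. For the harmonic hint, $A'$ is uniform given its size, and for $0<k<d$,
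$$L_d\Pr(|A'|=k)=\frac1k\cdot\frac{d-k}d+\frac1{k+1}\cdot\frac{k+1}d=\frac1k.$$
Also $L_d\Pr(|A'|=0)=1/d$ and $\Pr(|A'|=d)=0$. Comparing with (7),
$$L_d\,\sigma=\lambda_\emptyset-\lambda_{[d]}=\sum_m\delta_{e_m}-|\mathcal M|\,\delta_{\bar w}.\tag{13}$$

The vertices and $\bar w$ satisfy (4), so the hint is balanced. Substituting (13) into (3) gives $L_ds_m(\mu)=\log\mu_m$ on $\Delta$, and Lemma 1 gives the formula for $C$. Under MAR,
$$L_dC(G^*)=\mathbb E\log p(M|X)=\mathbb E\log p(M|\hat X).$$
Subtracting gives (8). ∎

### E. Proof of Theorem 2

**(i)** By (8), $G$ is a minimizer if and only if $q=p$ holds $\hat P$-almost everywhere. In that case $(\hat X,M)$ follows the model $(\hat P,p)$. Masking $\hat X$ returns $\tilde X$, so this model has the same observed law as $(P,p)$. Conversely, if $(P',p)$ has that observed law, then its exact generator yields $\hat P=P'$ and $q=p$.

Every generator leaves complete records unchanged, so
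$$q(\mathbf 1|x)\,\hat P(\mathrm dx)=p(\mathbf 1|x)\,P(\mathrm dx).\tag{14}$$
For a minimizer, $\hat P$ and $P$ therefore agree on $\{x:p(\mathbf 1|x)>0\}$. In a positive model this set has $P$-measure one, so $\hat P=P$. Together with $q=p$, this makes the generator exact.

**(ii)** Write $\lambda_*$ for the standard measure of the harmonic hint. The hint in the statement has standard measure $\theta\lambda_*+(1-\theta)\lambda_\emptyset$. Since $\lambda_\emptyset T=\lambda_\emptyset$, its criterion is $\theta$ times the harmonic criterion. By (i), it is consistent when $\theta>0$.

Conversely, suppose a hint is consistent. By Theorem 1 it is balanced.

*Step 1: the only solutions of (4) in $\Delta$ are the vertices and $\bar w$.* Suppose $w_{\mathbf 1}=0$. If $w_m$ and $w_{m'}$ are both positive, (4) forces $m'\le m$ and $m\le m'$. So $w$ is a vertex.

Now suppose $w_{\mathbf 1}>0$ and $w\ne e_{\mathbf 1}$. Choose $m\ne\mathbf 1$ with $w_m>0$, and $j$ with $m_j=0$. Let $m'$ be the mask that observes only $j$. Then $m'\not\le m$, so $w_{m'}=w_{\mathbf 1}>0$. Every other nonzero mask $m''$ satisfies $m''\not\le m'$, so $w_{m''}=w_{\mathbf 1}$. Hence $w=\bar w$.

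*Step 2: the measure away from the vertices.* Let $\lambda^\circ$ be the restriction of $\lambda$ to the non-vertices, and let $T^\circ$ be $T$ killed on reaching a vertex. Since $T$ fixes the vertices, Step 1 gives
$$\lambda^\circ-\lambda^\circ T^\circ=c\,\delta_{\bar w}$$
for some real $c$. By (13), $\lambda_*^\circ$ satisfies the same equation with a constant $c_*>0$. Put $\theta=c/c_*$ and $\nu=\lambda^\circ-\theta\lambda_*^\circ$. Then $\nu=\nu(T^\circ)^k$ for all $k$.

Once every index has been picked, the chain is at a vertex. From any starting point, it therefore survives $k$ steps with probability at most $d(1-1/d)^k$. Letting $k\to\infty$ gives $\nu=0$. Since $\lambda^\circ_*\neq0$, we also have $\theta\ge0$.

*Step 3: the vertices.* The signed measure $\lambda-\theta\lambda_*-(1-\theta)\lambda_\emptyset$ is carried by the vertices and integrates each $w_m$ to zero. It therefore vanishes.

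For $S\ne\emptyset$, the class of $\mathbf 1$ contains another nonzero mask, because $d\ge2$. So $\lambda_*(\{e_{\mathbf 1}\})=0$, and $1-\theta=\lambda(\{e_{\mathbf 1}\})\ge0$. Finally, if $\theta=0$ then $C\equiv0$ and every generator is a minimizer, contradicting consistency. ∎

### F. Proof of Proposition 2

Let $\psi(r)=r\log r-r+1\ge0$. We claim that for $\pi\in(0,1)$ and $r\in[0,1/\pi]$,
$$\mathrm{kl}(\pi r\|\pi)\ge\kappa\,\psi(r),\qquad\kappa=\log\frac1{1-\pi}.\tag{15}$$
The difference $g(r)$ between the two sides satisfies $g(0)=g(1)=g'(1)=0$ and
$$g''(r)=\frac1r\Big(\frac\pi{1-\pi r}-\kappa\Big).$$
Since $\pi<\kappa<\pi/(1-\pi)$, there is $r_0\in(0,1)$ such that $g$ is concave on $[0,r_0]$ and convex on $[r_0,1/\pi]$. Convexity gives $g\ge0$ on the second interval, and concavity then gives $g\ge0$ on the first.

Put $\pi(x)=p(\mathbf 1|x)\ge\varepsilon$. By (14), $P$ has density $r(x)=q(\mathbf 1|x)/\pi(x)$ with respect to $\hat P$. By data processing and (15),
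$$\mathrm{KL}\big(q(\cdot|x)\|p(\cdot|x)\big)\ge\mathrm{kl}\big(\pi(x)r(x)\|\pi(x)\big)\ge\psi(r(x))\log\frac1{1-\varepsilon}.$$
This also holds when $\pi(x)=1$, since the middle term is then infinite unless $r(x)=1$. Integrating against $\hat P$, and using (8) and $\int\psi(r)\,\mathrm d\hat P=\mathrm{KL}(P\|\hat P)$, gives the bound.

For optimality, let $X=\mathbf 0$ always. Use the MCAR mechanism with $M=\mathbf 1$ with probability $\varepsilon$ and $M=m\ne\mathbf 1$ otherwise. On $\{M=m\}$, let the generator output $\mathbf 1-m$ with probability $\eta/(1-\varepsilon)$ and $\mathbf 0$ otherwise. Then $\mathrm{KL}(P\|\hat P)=-\log(1-\eta)$, while (8) equals
$$\eta\log\frac1{1-\varepsilon}+(1-\eta)\,\mathrm{kl}\Big(\frac\varepsilon{1-\eta}\Big\|\varepsilon\Big)=\eta\log\frac1{1-\varepsilon}+O(\eta^2).$$
Letting $\eta\to0$ shows that the constant cannot be lowered. ∎

### G. Proof of Proposition 3

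Since $p_0$ is MAR, $p_0(M|\hat X)=p_0(M|X)$. By Lemma 2,
$$\mathbb E\,\mathrm{KL}\big(q(\cdot|\hat X)\|p_0(\cdot|\hat X)\big)=L_dC(G)-\mathbb E\log p_0(M|X).$$
The right side equals $\gamma$ for $G^*$, so it is at most $\gamma$ for $G$.

Let $R$ be the measure in (14), and let $\pi_0=p_0(\mathbf 1|\cdot)$. Apply $\mathrm{He}^2\le\mathrm{KL}$ to the conditional laws of the mask, and keep only the term $m=\mathbf 1$ of the Hellinger sum. Doing this for $G$ and for $G^*$ gives $\mathrm{He}^2(R,\pi_0\hat P)\le\gamma$ and $\mathrm{He}^2(R,\pi_0P)\le\gamma$. By the triangle inequality,
$$\varepsilon\,\mathrm{He}^2(\hat P,P)\le\mathrm{He}^2(\pi_0\hat P,\pi_0P)\le4\gamma.\qquad∎$$

### H. Proof of Proposition 4

We use the standard exponential-moment argument for likelihood ratios (Wong and Shen, 1995). It applies because, by Lemma 2, the harmonic hint turns the discriminator's payoff into the logarithmic score (see Bernardo, 1979).

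Put $\ell_D(x,m)=L_d\,\mathbb E[\mathcal L(m,D(x,H))|M=m]$. For any prior $\mu\in\Delta$, Bayes' rule maximizes the expected payoff. Hence
$$\sum_m\mu_m\ell_D(x,m)\le L_d\Phi(\mu)=\sum_m\mu_m\log\mu_m.$$
Taking $\mu_m$ proportional to $\exp\ell_D(x,m)$ gives
$$\sum_m\exp\ell_D(x,m)\le1,$$
which is also true if all the terms vanish.

Define
$$\xi_{D,G}(\tilde X)=\mathbb E\big[\ell_D(\hat X,M)-\log p(M|\hat X)\,\big|\,\tilde X\big],\qquad W(D,G)=\sum_{j=1}^n\xi_{D,G}(\tilde x^j).$$
Under MAR, $W$ differs from $nL_dV_n$ by an almost surely finite term that depends on neither $D$ nor $G$. Let
$$J(G)=\mathbb E\,\mathrm{He}^2\big(q(\cdot|\hat X),p(\cdot|\hat X)\big).$$
Since $\ell_{D_q}(\hat X,M)=\log q(M|\hat X)$ almost surely, Jensen's inequality gives
$$\mathbb E\exp\xi_{D,G^*}\le\mathbb E\frac{\exp\ell_D(X,M)}{p(M|X)}\le1,$$
$$\mathbb E\exp\big(-\tfrac12\xi_{D_q,G}\big)\le\mathbb E\sqrt{\frac{p(M|\hat X)}{q(M|\hat X)}}=1-\tfrac12J(G)\le\exp\big(-\tfrac12J(G)\big).$$

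By independence, Markov's inequality and a union bound, the following hold with probability at least $1-\beta$ for all $D\in\mathcal D$ and $G\in\mathcal G$:
$$W(D,G^*)\le\log\frac{2|\mathcal D|}\beta,\qquad nJ(G)\le W(D_q,G)+2\log\frac{2|\mathcal G|}\beta.$$
Here $G^*$ is the exact generator in $\mathcal G$. Since $\max_DW(D,\hat G)\le\max_DW(D,G^*)$, we obtain
$$nJ(\hat G)\le\log\frac{2|\mathcal D|}\beta+2\log\frac{2|\mathcal G|}\beta.$$

Finally, take $\pi$ and $r$ as in Section F. The term $m=\mathbf 1$ gives
$$J(G)\ge\int\pi\,(\sqrt r-1)^2\,\mathrm d\hat P\ge\varepsilon\,\mathrm{He}^2(\hat P,P).$$
By the triangle inequality through the model $(\hat P,p)$,
$$\mathrm{He}\big(\mathrm{Law}(\hat X,M),\mathrm{Law}(X,M)\big)\le\sqrt{J(G)}+\mathrm{He}(\hat P,P)\le2\sqrt{J(G)/\varepsilon}.$$
Applying this to $\hat G$ completes the proof. ∎
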